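# A Constant-Factor Gap in the Submodular Relaxation of $(n,n-1,n-1)$ Exact Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

The certified converse bounds for $(6,5,5)$ and $(7,6,6)$ exact-repair regenerating codes hold for a class of submodular functions that is larger than the class of codes. This note asks how well that class approximates $(n,n-1,n-1)$ exact repair as $n$ grows, and determines the order of the error. Except within a bounded number of corner points from the two ends of the tradeoff, the relaxation misses a fixed positive fraction of the bandwidth difference between exact and functional repair. The fraction depends neither on $n$ nor on the operating point. The same holds, with constants depending on $t$, after adding all linear information inequalities and all binary linear rank inequalities in at most $t$ variables. In addition, for all large $n$, none of the facets with index $6\le r\le n-4$ has a Shannon-type proof, and an explicit failure occurs at $n=79$.

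## 1 Introduction

The storage-repair-bandwidth tradeoff under functional repair is given by the cut-set bound [1]. Exact repair can require more bandwidth, as Tian showed for $(n,k,d)=(4,3,3)$ [2]. We call the difference the *exact-repair penalty*. Entropy linear programs later determined it for $(5,4,4)$ [3], for most of the $(6,5,5)$ tradeoff [4], and for all of $(6,5,5)$ and $(7,6,6)$ [5]. In each case the layered code [6] is optimal. The proof in [5] works in a class $\mathcal C_n$ of symmetric submodular functions on the repair messages, and shows that this relaxation loses nothing for $n\le7$.

For $k=d=n-1$ and general $n$, Prakash and Krishnan [7] and Duursma [8] proved that layered codes are optimal among linear codes. Mohajer and Tandon [9] obtained the low-bandwidth segment from Shannon-type inequalities. Tian [10] recently proved the full converse for arbitrary codes, using a number of conditional copies that grows with $n$, and asked whether Shannon-type inequalities alone could give it.

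Even a negative answer would leave a quantitative question, which does not appear to have been considered: does $\mathcal C_n$ at least give the right tradeoff asymptotically? The layered boundary has about $n$ corners, so many of its facets could fail while the relative error still tends to zero.

This note shows that the error does not vanish. Away from the two ends of the tradeoff, it has the same order as the entire exact-repair penalty. No larger order is possible, since the cut-set bound holds in $\mathcal C_n$. The conclusion survives the addition of all linear information inequalities in any fixed number of variables, applied to arbitrary sets of messages. In particular, the question in [10] has a negative answer.

Shannon-type inequalities are known to be insufficient for certain networks built from matroids [11]. Martín, Padró, and Yang [12] limited the power of inequalities in boundedly many variables in secret sharing, and we follow their strategy of exhibiting one set function that satisfies all of them. Our construction is a combination of parity codes in which one layer has a negative weight. It also uses two standard tools: sprinkling of random sets, and generic vectors on flats [13].

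## 2 Main Result

We use the notation of [5]. Let $E=\{S_{i\to j}:i\ne j\}$ be the set of repair messages on the nodes $[n]$. Its rows are $O_i=\{S_{i\to j}:j\ne i\}$ and its columns are $U_j=\{S_{i\to j}:i\ne j\}$. Write
$$O_Y=\bigcup_{i\in Y}O_i,\qquad A_u=\{v:S_{u\to v}\in A\},\qquad h(X\mid A)=h(X\cup A)-h(A).$$
The class $\mathcal C_n$ consists of the monotone submodular functions $h:2^E\to\mathbb R$ that vanish on $\varnothing$, are invariant under node permutations, and satisfy $h(O_i\mid U_i)=0$. Stored contents need no separate variables, since node $i$ may be taken to store $O_i$; see [14].

The deficit of $h$ is
$$D_{n,r}[h]=n(n-1)h(S_{1\to2})+nr(r-1)h(O_1)-r(r+1)h(E),$$
and $\mathsf P(n,r)$ is the statement that $D_{n,r}\ge0$ on $\mathcal C_n$.

Call a function on the subsets of $[t]$ *representable* if it is a limit of functions
$$J\longmapsto \frac1M\dim\sum_{a\in J}V_a,$$
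where $M$ is a positive integer and the $V_a$ are subspaces of a finite vector space over $\mathbb F_2$. Allowing extension fields of $\mathbb F_2$ gives the same functions. They form a closed convex cone, and they satisfy every linear information inequality and every binary linear rank inequality in $t$ variables.

For message sets $A^1,\dots,A^t$, put $A^J=\bigcup_{a\in J}A^a$. We say that $h$ is *representable on* these sets if $J\mapsto h(A^J)$ is representable. Let $\mathcal C_n^t$ consist of the members of $\mathcal C_n$ that are representable on every $t$ message sets.

Fix a storage cost $\alpha$ and a file size $0<B<(n-1)\alpha$. We compare four bandwidths.

- $\beta_{\rm fr}$, the functional-repair optimum [1], is the least $\beta$ with $\sum_{i=1}^{n-1}\min(\alpha,i\beta)\ge B$.
- $\beta_{\rm Sh}$ is the infimum of $h(S_{1\to2})$ over $h\in\mathcal C_n$ with $h(O_1)\le\alpha$ and $h(E)\ge B$.
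- $\beta_t$ is the same infimum over $\mathcal C_n^t$.
- $\beta_{\rm ex}$, the exact-repair optimum, is by [10, Theorem 1] the least $\beta$ with
$$nr(r-1)\alpha+n(n-1)\beta\ge r(r+1)B,\qquad 1\le r\le n-1. \tag{1}$$

The lower triangular messages determine $E$ in every member of $\mathcal C_n$ [5], and layered codes are linear. Hence
$$\beta_{\rm fr}\le\beta_{\rm Sh}\le\beta_t\le\beta_{\rm ex}.$$
We locate the operating point by
$$\ell=\frac{n\alpha}{n\alpha-B}\in(1,n),\qquad x=\frac{\ell}{n}.$$
An integer value of $\ell$ corresponds to the corner achieved by parity groups of size $\ell$.

**Theorem 1.** *For every $t\ge3$ there is a constant $c=c(t)>0$ such that, for all $n,\alpha,B$ with $1/c\le\ell\le n-1/c$,*
$$\beta_{\rm ex}-\beta_t\ \ge\ 4c\,\alpha\,x(1-x)^2\ \ge\ c\,(\beta_{\rm ex}-\beta_{\rm fr}). \tag{2}$$
*If also $\ell\le n/2$, then $\beta_t\le(1-c)\beta_{\rm ex}$.*

The constant obtained below is very small. For $\mathcal C_n$ itself, a separate argument reaches much closer to the two ends, though without a uniform gap.

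**Theorem 2.** *For all sufficiently large $n$, the statement $\mathsf P(n,r)$ is false for every $6\le r\le n-4$. Moreover, $\mathsf P(79,7)$ is false.*

## 3 Signed Layers and Generic Conditioning

The idea behind Theorem 1 is as follows. A random parity group containing each node with probability $\theta$ has storage about $\theta$, bandwidth $\theta^2$, and one parity check. Take two copies at density $x-\Delta$ and subtract one copy at density $x-2\Delta$. The storage is about $x$ and there is still one check, but the bandwidth is $x^2-2\Delta^2$. This is the desired gain when $\Delta$ is a fixed fraction of $x(1-x)$.

The difficulty is to make this difference admissible at a cost smaller than the gain. It can fail in two ways. First, a configuration may force many nodes to stay out of the group, which favors the lower density. A small amount of a wasteful code compensates for this. Second, a configuration may contain long incomplete rows. Conditioning on a small generic part of every node makes such rows behave as complete rows.

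### 3.1 Parity Groups

For $G\subseteq N\subseteq[n]$, store one bit at each member of $G$, uniformly at random subject to zero sum. Each member sends its bit to all other nodes of $N$, and all remaining messages are constant. A member $u$ is *exposed* by $A$ if $A_u\cap N\ne\varnothing$. The entropy function of this code is
$$f_{G,N}(A)=\min\bigl(\#\{u\in G: u\text{ is exposed by }A\},\ |G|-1\bigr),$$
with $f_{\varnothing,N}=0$. Every real linear combination $f$ of these functions satisfies
$$f(A\cup O_j)=f(A)\qquad\text{whenever }U_j\subseteq A. \tag{3}$$

A *$\theta$-random* set contains each node independently with probability $\theta$. We use two distributions on pairs $(G,N)$:

- Under $P_\theta$, the set $G=N$ is $\theta$-random.
- Under $\widetilde P_\theta$, the set $N$ is $\theta$-random and $G$ is a uniformly random subset of $N$.

Let $F_\theta$ and $\widetilde F_\theta$ be the corresponding expectations of $f_{G,N}$. For $0<\theta<\theta'<1$ and $\eta>0$, define the symmetric function
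$$f=2F_{\theta'}-F_\theta+\eta\widetilde F_\theta. \tag{4}$$

### 3.2 Representability on Short Sets

Fix an integer $L\ge2$. Call $A$ *short* if each of its rows is either complete or has fewer than $L$ messages.

**Lemma 1.** *Let $s,K$ be positive integers and $w=2^s$. Suppose that*
$$\frac{\theta'-\theta}{1-\theta}\,(w+K)sL\le\frac12,\qquad
\eta\,2^{-w}\left(\frac{\theta sL}{2(1-\theta)}\right)^{K}\ge1. \tag{5}$$
*Then the function (4) is representable on any $s$ short sets $A^1,\dots,A^s$.*

*Proof.* For a node $u$, let $\Gamma(u)$ be the union of those $A^a_u$ that come from incomplete rows. Then $|\Gamma(u)|<sL$ and $u\notin\Gamma(u)$. Define the *type*
$$\tau_N(u)=\{a\in[s]:O_u\subseteq A^a\ \text{ or }\ A^a_u\cap N\ne\varnothing\}.$$
It increases with $N$ and depends only on $N\cap\Gamma(u)$.

*Decomposition.* Given $(G,N)$, call $u\in G$ a *follower* if another member has a strictly smaller type under inclusion, or has the same type and a smaller index. Call the other members *leaders*. There are at most $w$ leaders, and their types form an antichain $\mathcal T$.

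Let $e_T(J)$ be the indicator of $T\cap J\ne\varnothing$. For $G\ne\varnothing$,
$$f_{G,N}(A^J)=\sum_{u\in G}e_{\tau_N(u)}(J)-\prod_{u\in G}e_{\tau_N(u)}(J).$$
Indeed, both sides vanish if $|G|=1$, and otherwise a complete row exposes its sender. Every follower's type contains a leader's type, so followers can be omitted from the product. Thus
$$f_{G,N}(A^J)=v_{\mathcal T}(J)+\sum_{u\text{ follower}}e_{\tau_N(u)}(J),\qquad
v_{\mathcal T}=\sum_{T\in\mathcal T}e_T-\prod_{T\in\mathcal T}e_T.$$
The function $e_T$ is represented by one vector. The function $v_{\mathcal T}$ is represented by $|\mathcal T|$ vectors whose only relation is that their sum is zero.

It therefore suffices to show that these functions receive nonnegative coefficients in (4). We prove
$$P_\theta(\mathcal E)\le2P_{\theta'}(\mathcal E)+\eta\widetilde P_\theta(\mathcal E) \tag{6}$$
for each event $\mathcal E$ of the form "$u$ is a follower of type $T$" or "the leaders' types form the nonempty antichain $\mathcal T$".

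Put $\kappa=(\theta'-\theta)/(1-\theta)$. Let $G$ be $\theta$-random and let $X$ be an independent $\kappa$-random set. Then $G\cup X$ is $\theta'$-random. By (5), $X$ avoids any given set of at most $(w+K)sL$ nodes with probability at least $1/2$.

*Followers.* Suppose that in $(G,G)$ the node $u$ is a follower of type $T$ because of a member $u'$. This remains true in $(G\cup X,G\cup X)$ if $X$ avoids $\Gamma(u)\cup\Gamma(u')$. Hence $P_\theta(\mathcal E)\le2P_{\theta'}(\mathcal E)$.

*Leaders.* Fix $\mathcal T$. Say that a set $C$ *covers* $u$ if $\tau_C(u)\supseteq T$ for some $T\in\mathcal T$. Then $(G,N)\in\mathcal E$ exactly when $N$ covers all members of $G$ and every $T\in\mathcal T$ is the type of a member.

For $(G,G)\in\mathcal E$, let $\Gamma_G$ be the union of $\Gamma(u)$ over the leaders. Let $Z_G$ be the set of nodes outside $\Gamma_G$ that $G$ does not cover. Note that $|\Gamma_G|\le wsL$ and $Z_G\cap G=\varnothing$.

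First suppose that $|Z_G|<KsL$. If $X$ avoids $\Gamma_G\cup Z_G$, the old leaders keep their types and all new members are covered, so $\mathcal E$ is preserved. The groups of this kind therefore have total $P_\theta$-probability at most $2P_{\theta'}(\mathcal E)$.

Now suppose that $|Z_G|\ge KsL$. Choose $z_1,\dots,z_K\in Z_G$ successively, with
$$z_j\notin\{z_i\}\cup\Gamma(z_i)\qquad\text{for }i<j.$$
Each choice excludes at most $sL$ nodes. This gives at least $K!(sL)^K$ sequences, and hence at least $(sL)^K$ sets $Z=\{z_1,\dots,z_K\}$. Put $N=G\cup Z$.

We claim that $G$ is the largest subset of $N$ that covers all of its own elements. The set $G$ has this property. If $C\subseteq N$ meets $Z$, take $z_i\in C$ with $i$ least. Then $C\cap\Gamma(z_i)\subseteq G$, so $C$ does not cover $z_i$. This proves the claim, and shows that distinct pairs $(G,Z)$ give distinct sets $N$.

A $\theta$-random set equals $N$ with $(\theta/(1-\theta))^K$ times the probability that it equals $G$. A uniform subset $G'$ of $N$ contains the leaders of $G$ and avoids $Z$ with probability at least $2^{-w-K}$. In that case $(G',N)\in\mathcal E$, because $G'\subseteq G$ and $Z\cap\Gamma_G=\varnothing$.

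Summing over $(G,Z)$ and using the second inequality in (5), the groups of this second kind have total $P_\theta$-probability at most $\eta\widetilde P_\theta(\mathcal E)$. This proves (6). $\square$

### 3.3 Removing Long Rows by Conditioning

**Lemma 2.** *Let $t\ge3$ and $s=t+2^{2^t}$. Let $f$ be symmetric, satisfy (3), and be representable on any $s$ short sets. Suppose that $0\le\gamma\le f(O_1)$ and*
$$f(O_u\mid A)\le\gamma\qquad\text{whenever }|A_u|\ge L. \tag{7}$$
*Then there is $h\in\mathcal C_n^t$ with*
$$h(E)\ge f(E)-n\gamma,\qquad h(O_1)\le f(O_1)-\gamma,\qquad h(S_{1\to2})\le f(S_{1\to2}).$$

*Proof.* Define
$$\Phi(A)=\min_{Y\subseteq[n]}\bigl\{f(A\cup O_Y)+\gamma(n-|Y|)\bigr\},\qquad h(A)=\Phi(A)-\Phi(\varnothing). \tag{8}$$
Symmetry and (3) pass to $h$. We show that $h$ is representable on arbitrary sets $A^1,\dots,A^t$.

If $|A_u|\ge L$, then by (7) the minima defining $\Phi(A)$ and $\Phi(A\cup O_u)$ can both be restricted to sets $Y$ containing $u$. Hence $\Phi(A)=\Phi(A\cup O_u)$. Completing every row of every $A^a$ that has at least $L$ messages therefore changes no value $h(A^J)$. So we may assume that all $A^a$ are short.

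For each $J\subseteq[t]$, choose a minimizer for $A^J$ in (8). These $2^t$ sets divide $[n]$ into cells $Y_1,\dots,Y_q$, with $q\le2^{2^t}$. Each chosen minimizer is a union of cells, so
$$\Phi(A^J)=\min_{C\subseteq[q]}\Bigl\{f\Bigl(A^J\cup\bigcup_{b\in C}O_{Y_b}\Bigr)+\sum_{b\notin C}\gamma|Y_b|\Bigr\}. \tag{9}$$

The sets $A^a$ and $O_{Y_b}$ are short, and there are at most $s$ of them. Approximate $f$ on them by subspaces $V_a$ and $Q_b$ with scale $M$. Taking direct sums and extending scalars, we may make $M$ and the field arbitrarily large.

For any finite list of subspaces $V$, a generic vector $z\in Q_b$ satisfies
$$\dim(V+\langle z\rangle)=\min\{\dim V+1,\ \dim(V+Q_b)\}.$$
Choose $k_b=\lfloor M\gamma|Y_b|\rfloor$ generic vectors in each $Q_b$, and let $W$ be the span of all of them. With $V_J=\sum_{a\in J}V_a$, iterating the last identity gives
$$\dim(V_J+W)=\min_{C\subseteq[q]}\Bigl\{\dim\Bigl(V_J+\sum_{b\in C}Q_b\Bigr)+\sum_{b\notin C}k_b\Bigr\}.$$
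By (9), the images of the $V_a$ modulo $W$ approximate $J\mapsto h(A^J)$ arbitrarily well at scale $M$. This proves representability. Applying it to the three sets $A$, $A'$, $A\cap A'$ gives monotonicity and submodularity, so $h\in\mathcal C_n^t$.

For the parameters, $\Phi(E)=f(E)$ and $\Phi(\varnothing)\le n\gamma$. Let $Y$ be a minimizer for $\varnothing$. Since $f$ is subadditive on short sets,
$$h(S_{1\to2})\le f(S_{1\to2}\mid O_Y)\le f(S_{1\to2}).$$
If $1\notin Y$, using $Y\cup\{1\}$ in (8) gives $h(O_1)\le f(O_1\mid O_Y)-\gamma\le f(O_1)-\gamma$. If $1\in Y$, then $h(O_1)=0\le f(O_1)-\gamma$. $\square$

### 3.4 Proof of Theorem 1

Let $s=t+2^{2^t}$ and $w=2^s$. Let $K$ be a large integer depending only on $t$. With $y=1-x$, set
$$\delta=K^{-3},\qquad c=\frac{\delta^2}{8},\qquad \Delta=\delta xy,\qquad \xi=\frac{\delta^2y^2}{10},\qquad L=\Bigl\lceil\frac Kx\Bigr\rceil,$$
and
$$\theta=x-2\Delta,\qquad \theta'=x-\Delta+x\xi,\qquad \eta=\frac\xi2,\qquad\gamma=\frac{x\xi}2.$$
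Then
$$\frac x2\le\theta<\theta'\le x,\qquad y\le1-\theta\le2y,\qquad K\le xL\le K+1.$$

*The hypotheses of the lemmas.* The first expression in (5) is at most $2K^{-3}(w+K)s(K+1)$. The second is at least $\frac1{20}K^{-6}2^{-w}(K/8)^K$. Both conditions thus hold for large $K$, uniformly in $x$. Likewise, for large $K$,
$$\varepsilon:=(1-\theta)^L\le4y^2e^{2-K/2}\le\xi/6.$$

The increment $f_{G,N}(O_u\mid A)$ lies in $[0,1]$, and it vanishes unless $u\in G$ and $A_u\cap N=\varnothing$. For $|A_u|\ge L$, dropping the negative term of (4) gives
$$f(O_u\mid A)\le3x\varepsilon\le\gamma,$$
which is (7).

*The parameters of $f$.* Since $\ell\ge8K^6$, we have $n\ge2L$. From $F_\theta(O_1)=\theta(1-(1-\theta)^{n-1})$ we obtain
$$\alpha_0:=f(O_1)-\gamma\ \ge\ 2\theta'(1-\varepsilon)-\theta-\gamma\ \ge\ x(1+\xi). \tag{10}$$
In particular $\gamma\le f(O_1)$.

The redundancy $\sum_uf_{G,N}(O_u)-f_{G,N}(E)$ is the indicator of $|G|\ge2$. A set with at most one element misses one of two fixed disjoint $L$-sets, so $P_\theta(|G|\le1)\le2\varepsilon$. Therefore
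$$nf(O_1)-f(E)\le2-(1-2\varepsilon)+\eta\le1+\xi. \tag{11}$$
Finally, since $\Delta^2=10x^2\xi$,
$$f(S_{1\to2})\le2\theta'^2-\theta^2+\eta x^2\le x^2-2\Delta^2+5x^2\xi=x^2(1-15\xi). \tag{12}$$

Lemmas 1 and 2 now give $h\in\mathcal C_n^t$ with $h(O_1)\le\alpha_0$. By (10) and (11),
$$h(E)\ge n\alpha_0-(1+\xi)\ge\alpha_0(n-1/x).$$
Since $B=\alpha(n-1/x)$, the function $(\alpha/\alpha_0)h$ is feasible in the definition of $\beta_t$. By (10) and (12),
$$\beta_t\le\alpha x(1-8cy^2). \tag{13}$$

*Comparison with the two tradeoffs.* Inequality $r$ in (1) can be written as
$$(n-1)\frac\beta\alpha\ge\ell-1+\frac{(\ell-r)(r+1-\ell)}{\ell}. \tag{14}$$
The last term is largest at $r=\lfloor\ell\rfloor$, where it lies in $[0,1/(4\ell)]$. We also have
$$\frac{\ell-1}{n-1}=x-\frac y{n-1},\qquad \ell y=nxy\ge\frac{\min(\ell,n-\ell)}2\ge\frac1{2c}.$$
Thus $1/(4\ell)\le y$ and $y/(n-1)\le4cxy^2$, so
$$\alpha x(1-4cy^2)\le\beta_{\rm ex}\le\alpha x. \tag{15}$$
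Together with (13), this gives the first inequality in (2).

For the second, the cut-set bound gives $B\le(n-2)\alpha+\beta_{\rm fr}$, that is, $\beta_{\rm fr}\ge\alpha(2-1/x)$. Since also $\beta_{\rm fr}\ge0$,
$$\beta_{\rm ex}-\beta_{\rm fr}\le\alpha\min(x,\ y^2/x)\le4\alpha xy^2.$$
If $\ell\le n/2$, then $4y^2\ge1$, and the last assertion follows from (2) and (15). $\square$

## 4 Facets Near the Endpoints

Apply Theorem 1 with $t=3$ and $\ell=r+\frac12$. By (14), inequality $r$ is the one that determines $\beta_{\rm ex}$ there. Thus $\mathsf P(n,r)$ fails unless $r$ or $n-r$ is below an absolute constant. To prove Theorem 2, it remains to treat each fixed $r\ge6$ and each fixed $n-r\ge4$.

### 4.1 Tight Terms

The certificates in [4, 5] keep only terms that vanish on the two layers adjacent to a facet. We use the same filter to construct counterexamples.

Let $H_m=\sum_{|G|=m}f_{G,G}$. In a symmetric combination, a term $f_{G,N}$ with $|G|=m\ge2$ and unit weight contributes
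$$(m-r)(m-r-1)+m(|N|-m) \tag{16}$$
to $D_{n,r}$. In particular, $H_r$ and $H_{r+1}$ have zero deficit.

For distinct messages $S_{i\to j},S_{i'\to j'}\notin R$, consider the elementary term
$$I_h=h(S_{i\to j}\mid R)-h(S_{i\to j}\mid R\cup\{S_{i'\to j'}\}).$$
Call it *tight* if it vanishes on $H_r+H_{r+1}$.

Suppose that $\varphi$ is a symmetric real combination of the $f_{G,N}$, and that $I_\varphi\ge0$ for all tight terms. Then $h=M(H_r+H_{r+1})+\varphi$ is submodular for large $M$. By (3), deleting one message from $E$ does not change $h$, so $h$ is also monotone. Thus $h\in\mathcal C_n$ and $D_{n,r}[h]=D_{n,r}[\varphi]$. It suffices to find such a $\varphi$ with negative deficit.

On $f_{G,N}$, an elementary term equals $0$ or $1$. It equals $1$ exactly when $i,i'\in G$, $j,j'\in N$, and one of the following holds:

- $i\ne i'$, and the members not exposed by $R$ are exactly $i$ and $i'$;
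- $i=i'$, and $i$ and at least one other member are not exposed by $R$.

Fix a tight term. Call $G$ *critical* if the term equals $1$ on $f_{G,G}$. No critical group has size $r$ or $r+1$. Let $\nu$ be the number of critical groups of size $r-1$, which is the value of the term on $H_{r-1}$. For each of these groups, choose an unexposed member $u\ne i$. We use three facts.

(a) For each such group $G$, the term equals $1$ on $f_{\{i,u\},N}$ whenever $\{i,u,j,j'\}\subseteq N\subseteq G$.

(b) If $i=i'$, different groups have different $u$. Indeed $G=[n]\setminus(R_i\cup R_u)$, since any further node in this set would extend $G$ to a critical group of size $r$.

(c) If $i\ne i'$, then $u=i'$, and the union of two critical groups is critical. Two distinct critical groups of size $r-1$ therefore have a union of size at least $r+2$, and share at most $r-4$ nodes.

### 4.2 Fixed $r\ge6$

For $q\in\{2,3,4\}$, put
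$$\omega_q=\binom{n-q}{r-3-q}\Big/\binom{r-1-q}{2},$$
except that $\omega_4=1$ when $r=6$. All these weights are at least $1$. Define
$$\varphi=\sum_{q=2}^4\omega_q\sum_{|N|=q}\ \sum_{G\subseteq N,\,|G|=2}f_{G,N}\ -\ H_{r-1}.$$

For a tight term with $i=i'$, facts (a) and (b) give $I_\varphi\ge0$.

For $i\ne i'$, let $Q=\{i,i',j,j'\}$ and $q=|Q|$. By (c), an $(r-3)$-set containing $Q$ lies in at most one critical group of size $r-1$. Counting these sets gives $\nu\le\omega_q$. When $r=6$ and $q=4$, fact (c) gives $\nu\le1$ directly. Fact (a) with $N=Q$ now yields $I_\varphi\ge0$.

By (16),
$$D_{n,r}[\varphi]=\sum_{q=2}^4\omega_q\binom nq\binom q2\bigl((r-1)(r-2)+2(q-2)\bigr)-2\binom n{r-1}.$$
The sum is $O(n^4+n^{r-3})$, so the deficit is negative for large $n$.

For $r=7$, we have $\omega_q\binom nq=\binom6q\binom n6/\binom{n-4}2$, and hence
$$D_{n,7}[\varphi]=\binom n6\left(\frac{450+1920+3060}{\binom{n-4}2}-2\right).$$
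At $n=79$ the fraction is $5430/2775<2$. Thus $\mathsf P(79,7)$ is false.

### 4.3 Fixed $\sigma=n-r\ge4$

Let $\Pi$ be the sum, over all pairs $G$, of the average of $f_{G,N}$ over all $N\supseteq G$. Define
$$\varphi=2^{\sigma+3}\,\Pi+n\sum_{m=r+2}^nH_m-H_{r-1}.$$
A group of size $r-1$ omits $\sigma+1$ nodes. The condition in (a) therefore holds for at least a fraction $2^{-\sigma-3}$ of the sets $N\supseteq\{i,u\}$. This gives $I_\varphi\ge0$ when $\nu\le1$, and also, by (b), when $i=i'$.

Suppose that $i\ne i'$ and $\nu\ge2$. By (c), each critical group $G$ of size $r-1$ lies in a larger critical group. Assign to $G$ a minimal such group $C$, which has size at least $r+2$. If distinct groups $G,G'$ receive the same $C$, minimality gives $G\cup G'=C$. The nonempty sets $C\setminus G$ and $C\setminus G'$ are then disjoint. Each $C$ is thus used at most $n$ times, and again $I_\varphi\ge0$.

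By (16),
$$D_{n,r}[\varphi]=O(n^4+n^{\sigma-1})-2\binom n{\sigma+1},$$
which is negative for large $n$. This completes the proof of Theorem 2. $\square$

## 5 Conclusion

The submodular relaxation of $(n,n-1,n-1)$ exact repair is exact for $n\le7$, but it is not asymptotically exact. Outside a bounded number of corners at each end, it misses a constant fraction of the exact-repair penalty, and so does each strengthening by linear information inequalities in a fixed number of variables. In particular, the certificate induction of [5] cannot be continued to all $n$, whatever dictionary of Shannon-type terms is used.

The facets $r=1,2,n-1$ have Shannon-type proofs for every $n$ [5, 9]. For large $n$, this note leaves undecided the five facets $r=3,4,5,n-3,n-2$. The first $n$ at which some $\mathsf P(n,r)$ fails lies between $8$ and $79$. Its value and the best constant in Theorem 1 remain open.

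## Disclosure of AI Usage

This note and its proofs were produced by Claude, an AI system. The proofs use no computer calculations and have not been formally verified.
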